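# Algorithmic Unpredictability of Accelerated Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of predicting which minimizer Nesterov's accelerated gradient method selects on a convex objective. Attia and Koren (2021) showed that the method can amplify a perturbation exponentially fast. We show that this instability makes its output provably intractable. Approximating the limit of the method, even to within a small constant fraction of the initial distance to the solution set, is EXP-complete, and therefore requires exponential time unconditionally. This holds for the least-squares formulation of a feasible system of linear inequalities, and for Huber regression, with a fixed number of variables and examples. The hardness sets in exactly at the optimal rate: in the standard family of momentum methods with rates $O(1/T^{1+p})$, $0\le p\le1$, every member with $p<1$ can be predicted to inverse-polynomial accuracy in polynomial time.

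## 1 Introduction

When a training objective has many minimizers, the optimization algorithm decides which one is returned. A large literature seeks to describe this choice, known as the *implicit bias* of the algorithm. On least squares, gradient descent (GD) and its momentum variants select the solution closest to the initialization (Gunasekar et al., 2018). On separable logistic regression, GD selects the maximum-margin direction (Soudry et al., 2018). Such descriptions are useful because they tell us what a very long run will do without our having to follow it.

For Nesterov's accelerated gradient method (NAG; Nesterov, 1983), little of this kind is known on general smooth convex objectives. Even the convergence of its iterates was established only recently (Jang and Ryu, 2025; Boţ et al., 2025). One obstacle was identified by Attia and Koren (2021). Refuting a conjecture of Chen et al. (2018), they constructed a smooth convex function on which two nearby runs of NAG separate exponentially fast.

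Instability rules out perturbation arguments, but it does not rule out a simple description: many unstable recursions have closed-form solutions. Moreover, the function of Attia and Koren is assembled along the trajectory, with a new piece for each round of amplification, so it says little about objectives with a short description. This leaves a basic question open. *Is there any way to tell where NAG ends up that is essentially faster than running it?*

### 1.1 Our Results

We show that there is not, already for the objective
$$f(x)=\tfrac12\|(Ax-b)_+\|^2$$
of a feasible system $Ax\le b$. Let $L$ be the bit length of $(A,b)$, and let $R$ be the distance from the initial point to the solution set.

Our main result is that locating the limit of NAG to within $\delta_0R$, for a constant $\delta_0>0$, is **EXP-complete**. By the time hierarchy theorem, every deterministic algorithm for this task takes time $2^{\Omega(L)}$, and predicting the $T$-th iterate takes time $T^{\Omega(1)}$. No unproven assumption is involved. The matrix $A$ has a fixed number of rows and columns, so finding *some* minimizer is trivial. The result also holds for Huber regression, whose loss is convex, smooth and Lipschitz.

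Consequently, the implicit bias of NAG has no description that can be evaluated in polynomial time, even approximately. Unless PSPACE = EXP, it has none that can be evaluated in polynomial space. The latter class includes minimizing any efficiently computable regularizer over a grid of polynomial bit length, even a non-convex regularizer that depends on the data.

Our second result identifies where the hardness begins. Consider the family of Aujol and Dossal (2015), which has rate $O(1/T^{1+p})$ and interpolates between GD ($p=0$) and NAG ($p=1$). For every $p<1$, any iterate, and also the limit, can be located to within $\delta R$ in time $\mathrm{poly}(L,1/\delta)$, in any dimension.

| Method | Setting | Accuracy | Cost of prediction | Reference |
|---|---|---|---|---|
| Simplex, Dantzig's rule | linear programs | exact | PSPACE-complete | Fearnley and Savani (2015) |
| Online GD | soft-margin SVM | exact | PSPACE-hard | Chatziafratis et al. (2019) |
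| Momentum, $p<1$ | linear inequalities | $\delta R$ | **poly$(L,1/\delta)$** | Theorem 13 |
| NAG, $p=1$ | linear inequalities, fixed size | $\delta_0R$ | **EXP-complete** | Theorem 4 |

*Table 1: The complexity of predicting an algorithm on a convex problem. New results are in bold.*

### 1.2 Overview of Main Ideas and Techniques

**Why instability is needed.** A method that amplifies rounding errors by only $\mathrm{poly}(T)$ can be simulated with $O(\log T)$ extra bits of precision, and hence in polynomial space. To go beyond PSPACE, the output must depend on exponentially many digits of the iterates. We store the tape of a Turing machine in these digits.

**Arithmetic from damping.** The momentum coefficient changes at every step, and its variation is far larger than the digits we must protect. We therefore use operations whose result does not depend on it. If a quadratic $\langle u,m\rangle^2$ acts on a resting vector $m$ for $D$ steps, NAG projects $m$ onto $u^\perp$ with error $e^{-\Omega(D)}$. When $D$ is exponential, the error is doubly exponentially small. Sequences of projections perform linear arithmetic, up to a known shrinking factor.

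**A reusable Hessian switch.** The convex function $(g+q)_+^2+(g-q)_+^2$ equals $2g^2+2q^2$ when $g\ge|q|$ and vanishes when $g\le-|q|$. A large variable $g$ thus switches the curvature felt by a small variable $q$. Taking $g$ from a slow oscillator repeats a fixed list of projections exponentially many times. Taking $g$ from the data implements branching.

**Making the answer visible.** The computation leaves its answer in a doubly exponentially small number. We amplify it by switching a Hessian on and off periodically, which is the mechanism of Attia and Koren. The amplified number then decides which of two faces of the feasible region a slowly moving group of coordinates bounces off. The two bounces lead to limits $\Omega(R)$ apart.

**What changes when $p<1$.** At time $t$, momentum alone can carry the iterate a distance of only $O(Rt^{(p-1)/2})$. After a short initial phase, the run stays close to a proximal point sequence with geometrically growing steps.

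### 1.3 Discussion and Additional Related Work

The closest hardness results are those in Table 1; see also Adler et al. (2014). They concern exact behavior in growing dimension, and imply intractability only if P ≠ PSPACE. Storing a tape in the digits of a real number goes back to Moore (1990) and Siegelmann and Sontag (1995), whose Cantor-set encoding we borrow. Those works design the update map. Here the update is prescribed, the objective is convex, and the run converges.

Yuan and Ma (2020) proved an exponential instability for the strongly convex variant of NAG. Attia and Koren (2022) obtained stable, nearly optimal methods through explicit regularization. Dauber et al. (2020) and Vardi and Shamir (2021) ruled out classes of implicit regularizers for other gradient methods. For unrestricted data-dependent regularizers, an obstruction has to be computational, since the distance to the algorithm's output is itself such a regularizer. The case $p=0$ of Theorem 13 is essentially contained in classical error estimates for gradient flows (Crandall and Liggett, 1971; Nochetto et al., 2000), whose comparison argument we adapt to momentum.

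Our lower bound is a worst-case statement about exact arithmetic, and its instances are very badly conditioned. We do not know the smallest dimension in which it holds, or the complexity of prediction when the data are randomly perturbed.

## 2 Preliminaries

We consider convex functions $f$ on $\mathbb R^d$ that attain their minimum, normalized so that $f$ is $1$-smooth and the step size is $1$. We write $F=f-\min f$ and $R=\operatorname{dist}(x_0,\arg\min f)$.

### 2.1 Nesterov Accelerated Gradient Method

Fix an integer $r\ge2$ and a rational $p\in[0,1]$. All constants may depend on $r$ and $p$. For $t\ge1$ let
$$a_t=\Big(1+\frac{t-1}{r}\Big)^p,\qquad \gamma_t=\frac{a_t-1}{a_{t+1}}.$$
From $y_0=x_0$, the method computes
$$x_t=y_{t-1}-\nabla f(y_{t-1}),\qquad y_t=x_t+\gamma_tv_t,\qquad\text{where } v_t=x_t-x_{t-1}. \tag{1}$$
The case $p=0$ is GD. We call the case $p=1$ NAG. There $\gamma_t=\frac{t-1}{t+r}$, and $r=2$ is the version studied by Attia and Koren. We also set $z_0=x_0$ and $z_t=x_t+(a_t-1)v_t$.

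**Lemma 1.** *The following hold.*

1. *For every $u$ and $t$, with $a=a_{t+1}$,*
$$\|z_{t+1}-u\|^2-\|z_t-u\|^2\le 2a\big(F(u)-F(x_{t+1})\big)+2a(a-1)\big(F(x_t)-F(x_{t+1})\big).$$
2. *For every minimizer $x^\star$, the points $x_t,y_t,z_t$ lie within $\|x_0-x^\star\|$ of $x^\star$.*
3. *If $p<1$, then $F(x_t)+\|v_t\|^2=O(R^2/t^{1+p})$. In particular, $\|z_t-x_t\|=O(Rt^{(p-1)/2})$.*

For a coordinate or affine function $q$, write $q_t=q(x_t)$, $\bar q_t=q(y_t)$ and $\dot q_t=q_t-q_{t-1}$. We call $-\nabla f(y_t)$ the *force* at time $t$. Each coordinate satisfies
$$\dot q_{t+1}=\gamma_t\dot q_t+(\text{force on }q).$$
A coordinate that feels no force is said to *coast*. If a coordinate feels only nonnegative forces, then $q_t\le\bar q_t\le q_{t+1}$ for all $t$.

### 2.2 The Prediction Problem

An *instance* is a feasible rational system $Ax\le b$ of bit length $L$ with $\|A\|\le1$. Its objective is
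$$f(x)=\tfrac12\sum_i(\langle A_i,x\rangle-b_i)_+^2, \tag{2}$$
which is convex and $1$-smooth. We call the summands *hinges*. We take $x_0=0$; any other rational initial point reduces to this by translation.

**Definition 2 (prediction).** Given an instance and $T\in\mathbb N\cup\{\infty\}$ in binary, *$\delta$-prediction* is the task of computing a point within $\delta R$ of $x_T$, where $x_\infty=\lim_t x_t$.

**Lemma 3.** *For every instance and every $p\in[0,1]$, the limit $x_\infty$ exists, and $\|x_T-x_\infty\|\le\delta R$ for all $T\ge2^{\mathrm{poly}(L)}\delta^{-O(1)}$.*

Both lemmas are proved in Appendix A.

## 3 Hardness of Predicting NAG

In this section $p=1$. Let $\mathcal L$ be the bounded halting language, which consists of the triples (machine, input, time bound in binary) for which the machine accepts within the bound. It is EXP-complete and decidable in time $2^{O(n)}$. By the time hierarchy theorem (Hartmanis and Stearns, 1965), deciding it takes time $2^{\Omega(n)}$ on infinitely many inputs.

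**Theorem 4.** *There are a constant $\delta_0>0$ and a polynomial-time map from strings $I$ of length $n$ to instances with a fixed number of rows and columns, $L=O(n)$, $\|A\|=1$ and $R=\sqrt2$, with the following property. For some $T_0=2^{O(n)}$ and all $T_0\le T\le\infty$, a designated coordinate $w$ of the NAG iterate satisfies*
$$w_T\le-2\delta_0\ \text{ if } I\in\mathcal L,\qquad w_T\ge2\delta_0\ \text{ if } I\notin\mathcal L.$$
*Hence $\delta_0$-prediction is EXP-hard, and every deterministic algorithm for it takes time $2^{\Omega(L)}$ on infinitely many instances. Conversely, $\delta_0$-prediction is solvable in exponential time.*

Since $T_0=2^{O(n)}$, the lower bound can also be read as $T^{\Omega(1)}$. The theorem carries over to regression with the Huber loss, $H(u)=u^2/2$ for $|u|\le1$ and $H(u)=|u|-\frac12$ otherwise.

**Corollary 5.** *The same hardness holds for $1$-smooth objectives $\sum_iH(\langle A_i,x\rangle-b_i)$ with a fixed number of examples and features.*

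**Construction.** We use two building blocks, the *drive* and the *gate*:
$$D_\alpha(s)=\tfrac12\alpha^2(1-s)_+^2,\qquad G(g,q)=\tfrac14(g+q)_+^2+\tfrac14(g-q)_+^2 .$$
For affine $g$ and $q$, the gate is a sum of four hinges. It satisfies $|\partial_gG|\le|g|+|q|$ and
$$\partial_qG=\theta q\quad\text{for some }\theta=\theta(g,q)\in[0,1]. \tag{3}$$
If $g\ge|q|$, the gate is *on* and $\theta=1$. If $g\le-|q|$, it is *off* and its gradient vanishes. The drive sets a coordinate in motion and then releases it.

**Lemma 6.** *There are rational constants $\delta_1,C_1>0$ such that, for all $0<\alpha\le\frac13$, NAG on $D_\alpha$ from $s_0=0$ satisfies:*

1. *$\bar s_t\le\frac12$ for $t\le1/\alpha$;*
2. *$\dot s_t=\Omega(\alpha(\alpha t)^{-r-1})$ for $t\ge1/\alpha$;*
3. *$\bar s_t\ge1+3\delta_1$ for $t\ge C_1/\alpha$.*

*The program.* Fix a one-tape machine over $\{0,1\}$, with blank symbol $0$, that runs forever on an encoding of $I$. If $I\in\mathcal L$, it visits its accepting state exactly once, within $N=2^{C(n+1)}$ steps. Otherwise it never does. Here $C$ is a large constant, and asymptotic notation refers to $N\to\infty$.

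We simulate the machine on a vector $m$ of real *work registers* with three kinds of instruction.

- $\mathsf{Project}(u)$, for $1\le\|u\|^2\le2$, projects $m$ orthogonally onto $u^\perp$.
- $\mathsf{Test}(i,j)$ replaces $(m_i,m_j)$ by $(0,\frac12m_j\mathbf 1[m_i<0])$.
- $\mathsf{Emit}$ outputs $m_1$ and sets it to zero.

None of them increases $\|m\|$.

**Lemma 7.** *One can compute in polynomial time a list of instructions, exactly one of them $\mathsf{Emit}$, and an initial vector $m^{\rm in}$ of norm $O(1)$. They have $O(n)$ bits, and the numbers of instructions and registers are fixed. When the list is executed repeatedly:*

1. *at every $\mathsf{Test}(i,j)$ of the $k$-th pass, $|m_i|\ge N^{-O(k)}$ and $|m_j|\le N^{-12}|m_i|$;*
2. *if $I\notin\mathcal L$, all emitted values are zero;*
3. *if $I\in\mathcal L$, exactly one emitted value is nonzero. It appears within $N$ passes and has magnitude at least $N^{-O(N)}$.*

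*The slots.* Add three registers: $m_S$ (sign), $m_G$ (gated) and $m_A$ (amplifier). Replace each instruction by consecutive *slots*, each of which is a set of linear forms:
$$\begin{aligned}
\mathsf{Project}(u)&:\ \{h\langle u,m\rangle\};\\
\mathsf{Test}(i,j)&:\ \{h(m_i-m_S)\},\ \ \{h(m_j-m_G)\},\ \ \{hm_i,\,hm_S,\,hm_G\};\\
\mathsf{Emit}&:\ \{\nu\omega(m_A-m_1)\},\ \ \{hm_1\}.
\end{aligned}$$
Call the slots $Q_1,\dots,Q_J$. The constants are chosen in the following order.

1. Take a small $\Delta>0$ with $\cos\Delta$ rational, and rational unit vectors $d_j=(\cos\varphi_j,\sin\varphi_j)$, so that the intervals $[\varphi_j-\Delta,\varphi_j+\Delta]$ are disjoint, increasing and contained in $(0,\pi)$.
2. Take a rational $\nu$ with $\lambda:=4\pi\Delta\nu^2\in[10,11]$.
3. Take a small rational $h>0$, and a rational $0<h_1\le h^2\Delta/200$.

The parameters that depend on $N$ are
$$\omega=N^{-3},\quad t_0=N^6,\quad t_1=t_0+\tfrac{\pi}{2\omega}+O(1)\in\mathbb N,\quad t_2=t_1+N^5,\quad \epsilon=t_0^{-2r-4}.$$
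For $i=0,1,2$, let $\vartheta_i$ be the midpoint of $\bar s_{t_i-1}$ and $\bar s_{t_i}$ in the one-dimensional run on $D_h$.

*The objective.* Besides the registers, the coordinates are a timer $\tau$, a clock $c=(c_1,c_2)$, an inhibitor $\iota$, and three readout coordinates $s_1,s_2,w$. Initially $c=\epsilon^2(1,-1)$ and $m=\epsilon^6m^{\rm in}$, and all other coordinates are zero. With $g_j=\epsilon^3(\langle d_j,c\rangle-\epsilon^2\cos\Delta)$, define
$$\begin{aligned}
f={}&D_h(\tau)+D_{\epsilon^{14}}(s_1) &&\text{(drives)}\\
&+G\big(\epsilon(\tau-\vartheta_0),\omega c_2\big)+G\big(\epsilon(\tau-\vartheta_1),\omega c_1\big)&&\text{(clock)}\\
&+\textstyle\sum_{j=1}^J\sum_{q\in Q_j}G(g_j,q)&&\text{(slots)}\\
&+G\big(h_1N^{-6}m_S,\ h_1m_G\big)&&\text{(branch)}\\
&+\tfrac12h^2\big(\epsilon^3(m_A-w-\epsilon^6)-\iota\big)_+^2&&\text{(latch)}\\
&+\tfrac12h^2\big(\epsilon(\tau-\vartheta_2)-\iota\big)_+^2&&\text{(stop)}\\
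&+\tfrac12h^2\textstyle\sum_\pm\big(s_1-2s_2\pm(w-\epsilon^{13})-1-2\delta_1\big)_+^2 .&&\text{(walls)}
\end{aligned}$$
We also add the hinge $\frac12(x')_+^2$ on a fresh coordinate $x'$, which never moves. A wall is *touched* at time $t$ if its argument is positive at $y_t$.

**Analysis.** We begin with bounds that hold however the registers behave.

**Lemma 8.** *The construction is a polynomial-time computable instance of fixed size, with $L=O(n)$, $\|A\|=1$ and $R=\sqrt2$. Along the run:*

1. *all coordinates are $O(1)$, and $\|v_t\|=O(1/t)$;*
2. *the force of a hinge on a coordinate is at most $\sqrt2$ times the corresponding entry of $A$, in absolute value;*
3. *$\iota$ is nondecreasing;*
4. *until a wall is touched, $w$ is nondecreasing and $0\le\bar w_t=O(\epsilon^3)$. No wall is touched up to time $\epsilon^{-14}$.*

The timer starts the clock, and the clock opens the slots in cyclic order. Define a *window* of slot $j$ to be a maximal interval of times $t\le t_2$ on which $g_j(y_t)>-N\epsilon^6$.

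**Lemma 9.** *For $t\le t_2$, the difference $\bar\tau_t-\vartheta_i$ is at most $-\sqrt\epsilon$ if $t<t_i$, and at least $\sqrt\epsilon$ otherwise. The windows of slot $j$ begin at the times*
$$t_1+(2\pi k+\varphi_j-\Delta+o(1))N^3,\qquad k=0,1,\dots$$
*Each has length $(2\Delta+o(1))N^3$, unless it is cut off at $t_2$. Within a window, $g_j(y_t)\ge N\epsilon^6$, except possibly at its first and last steps.*

The central lemma says that the registers carry out the program and amplify its output.

**Lemma 10.** *If $I\notin\mathcal L$, then $m_A(y_t)<\epsilon^6$ for all $t\le t_2$. If $I\in\mathcal L$, then $m_A(y_t)\ge2\epsilon^6$ for some $t<t_2$.*

We make no claim about the later behavior of the registers. The latch records the answer and then disconnects from them.

**Lemma 11.** *The latch exerts no force after time $t_2$. If $I\notin\mathcal L$, it never exerts a force. If $I\in\mathcal L$, then $w_{t_2}\ge2\epsilon^{13}$.*

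Finally, the recorded bit determines the outcome of a collision.

**Lemma 12.** *There are a time $t_3=\Theta(\epsilon^{-14})$ and a speed $V=\Theta(\epsilon^{14})$ such that $w_{t_3}=o(1)$, and $(s_1,s_2,w)$ coasts forever from time $t_3$ with initial velocity*
$$V\big((\tfrac23,\tfrac23,\mp\tfrac13)+O(h)\big).$$
*The upper sign holds if and only if $I\in\mathcal L$.*

Lemmas 6–12 and Corollary 5 are proved in Appendix B.

**Proof of Theorem 4.** Between times $t_3$ and $2t_3$, a coasting velocity decreases by only a constant factor. By Lemma 12, $w$ moves a distance $\Omega(t_3V)=\Omega(1)$ in this period, downward if $I\in\mathcal L$ and upward otherwise. It continues in the same direction forever. This proves the displayed claim for any $T_0\ge2t_3$, and $t_3=2^{O(n)}$. Since $\delta_0R<2\delta_0$, a $\delta_0$-prediction reveals the sign of $w_T$ and decides $\mathcal L$.

For the converse, Lemma 3 lets us assume $T\le2^{\mathrm{poly}(L)}$. Each step of (1) adds $\mathrm{poly}(L)+O(\log T)$ bits to a common denominator of the iterates. Exact simulation therefore takes exponential time. ∎

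## 4 Predictability Below the Optimal Rate

We now show that weakening the momentum by any power of $t$ removes the hardness. Write
$$\operatorname{prox}_\lambda(u)=\arg\min_x\Big\{f(x)+\frac1{2\lambda}\|x-u\|^2\Big\}.$$

**Theorem 13.** *Let $p<1$ and $\delta\in(0,1)$. For any convex $1$-smooth $f$ and finite $T$, a point within $O(\delta R)$ of $x_T$ can be computed with $\lceil\delta^{-8/(1-p)}\rceil$ gradient steps and $O(\delta^{-2}\log T)$ proximal steps. On instances of the form (2), $\delta$-prediction takes time $\mathrm{poly}(L,1/\delta)$ after reading $T$, for every $T\le\infty$.*

**Construction.** Let $K=\lceil\delta^{-8/(1-p)}\rceil$. If $T\le K$, run the method. Otherwise set $n_0=K$ and $n_{k+1}=\min\{T,\lceil(1+\delta^2)n_k\rceil\}$ until $T$ is reached. Compute
$$u_0=x_K,\qquad u_{k+1}=\operatorname{prox}_{\lambda_k}(u_k),\qquad \lambda_k=\sum_{n_k<t\le n_{k+1}}a_t,$$
and return the last point.

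**Analysis.** Let $g_k=\nabla f(u_{k+1})=(u_k-u_{k+1})/\lambda_k$. Interpolate the sequence by setting $U_{n_k}=u_k$ and $U_{t+1}=U_t-a_{t+1}g_k$ for $n_k\le t<n_{k+1}$.

**Lemma 14.** *For $n_k\le t<n_{k+1}$ and $a=a_{t+1}$,*
$$\begin{aligned}\|z_{t+1}-U_{t+1}\|^2-\|z_t-U_t\|^2\le{}&2a\big(F(u_k)-F(u_{k+1})\big)\\&+2a(a-1)\big(F(x_t)-F(x_{t+1})\big)\\&+2a\|g_k\|\,\|z_{t+1}-x_{t+1}\|.\end{aligned}$$

**Proof.** The vector $U_{t+1}-u_{k+1}$ is a nonnegative multiple of $g_k$. Expanding the square and using convexity,
$$\begin{aligned}\|z_{t+1}-U_{t+1}\|^2-\|z_{t+1}-U_t\|^2&\le2a\langle g_k,z_{t+1}-u_{k+1}\rangle\\&\le2a\big(F(x_{t+1})-F(u_{k+1})\big)+2a\|g_k\|\,\|z_{t+1}-x_{t+1}\|.\end{aligned}$$
Add Lemma 1(1) with $u=U_t$. Finally, $F(U_t)\le F(u_k)$, because $U_t$ lies between $u_k$ and $u_{k+1}$ and $F(u_{k+1})\le F(u_k)$. ∎

**Proof of Theorem 13.** Let $x^\star$ be the minimizer nearest to $x_0$. The proximal inequality
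$$2\lambda_kF(u_{k+1})+\|u_k-u_{k+1}\|^2\le\|u_k-x^\star\|^2-\|u_{k+1}-x^\star\|^2$$
gives $\sum_k\lambda_kF(u_{k+1})\le R^2/2$ and $\lambda_k\|g_k\|\le R$. We sum the three terms of Lemma 14 over $K\le t<T$, using Lemma 1(3) in each case.

For the first term, put $\Lambda_k=\sum_{t\le n_k}a_t$, so that $\lambda_k=O(\delta^2\Lambda_k)$. Summation by parts bounds its total by
$$O(\delta^2)\Big(\Lambda_0F(x_K)+\sum_k\lambda_kF(u_{k+1})\Big)=O(\delta^2R^2).$$
For the second term, the increments of $a_t(a_t-1)$ are $O(t^{2p-1})$. Summation by parts gives
$$O(R^2)\Big(K^{p-1}+\sum_{t>K}t^{p-2}\Big)=O(\delta^2R^2).$$
The third term contributes
$$O(R^2)\sum_kn_k^{(p-1)/2}=O(R^2K^{(p-1)/2}/\delta^2)=O(\delta^2R^2).$$
Both $\|z_K-U_K\|$ and $\|z_T-x_T\|$ are $O(\delta R)$, so $\|x_T-U_T\|=O(\delta R)$. Appendix C verifies the bit complexity. ∎

## A Proofs for Section 2

We use the standard potentials
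$$E_t(x^\star)=\|z_t-x^\star\|^2+2a_t^2F(x_t),\qquad W_t=F(x_t)+\tfrac12\|v_t\|^2.$$
Note that $a_1=1$ and $0\le a_{t+1}-a_t\le p/2$.

### A.1 Proof of Lemma 1

Convexity and smoothness give, for every $u'$,
$$2\big(F(x_{t+1})-F(u')\big)\le\|y_t-u'\|^2-\|x_{t+1}-u'\|^2. \tag{4}$$
With $a=a_{t+1}$, the definitions give
$$y_t=(1-\tfrac1a)x_t+\tfrac1az_t,\qquad x_{t+1}=(1-\tfrac1a)x_t+\tfrac1az_{t+1}. \tag{5}$$
Taking $u'=(1-\frac1a)x_t+\frac1au$ in (4),
$$\|z_{t+1}-u\|^2+2a^2F(x_{t+1})\le\|z_t-u\|^2+2a^2F(u'). \tag{6}$$
Part 1 follows by convexity of $F$.

For $u=x^\star$, part 1 gives $E_1\le\|x_0-x^\star\|^2$. Since $a_{t+1}^2-a_t^2\le pa_{t+1}$, it also gives
$$E_{t+1}\le E_t-2(1-p)a_tF(x_t). \tag{7}$$
This proves part 2 for $z_t$, and (5) extends it to $x_t$ and $y_t$.

Taking $u'=x_t$ in (4) gives $W_{t+1}\le F(x_t)+\frac12\gamma_t^2\|v_t\|^2\le W_t$, and $W_1\le F(x_0)\le R^2/2$. Multiplying the first inequality by $a_{t+1}^2$ yields
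$$a_{t+1}^2W_{t+1}\le a_t^2W_t+3a_tF(x_t)-a_tW_t.$$
For $p<1$, summing this and using (7) gives, for every minimizer $x^\star$,
$$S_k:=\sum_{t\ge k}a_tW_t\le a_k^2W_k+O(E_k(x^\star)). \tag{8}$$
Thus $S_1=O(R^2)$. Part 3 follows because $W_t$ is nonincreasing. ∎

### A.2 Proof of Lemma 3

For an instance, $\sqrt F$ is convex and vanishes at $x^\star$. So in (6) with $u=x^\star$ we have $a^2F(u')\le(a-1)^2F(x_t)$. Since $0\le a_{t+1}-1\le a_t-\frac12$, this gives $E_{t+1}\le E_t-a_tF(x_t)$. Hence (8) holds for $p=1$ as well.

Hoffman's bound (1952), with the usual determinant estimates for rational data, gives $F(x)\ge\mu\operatorname{dist}(x,\arg\min f)^2$ for some $\mu=2^{-\mathrm{poly}(L)}$. Let $x_k^\star$ be the minimizer nearest to $x_k$. For $k\ge1/\mu$,
$$\|x_k-x_k^\star\|^2+E_k(x_k^\star)=O\big((\mu^{-1}+a_k^2)W_k\big)=O(ka_kW_k).$$
By (8), $S_k\le O(k)(S_k-S_{k+1})$, and therefore $S_k=O(R^2(\mu k)^{-\Omega(1)})$. As $W_t$ is nonincreasing, $ka_kW_k=O(S_{\lceil k/2\rceil})$. By (5) and the monotonicity of $E_t(x_k^\star)$, all iterates after time $k$ lie within $O(R(\mu k)^{-\Omega(1)})$ of $x_k^\star$. ∎

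## B Proofs for Section 3

Two facts about $\gamma_t=\frac{t-1}{t+r}$ follow by induction.

- If all forces before time $t$ are at least $g\ge0$, then $\dot q_t\ge g(t+r)/(r+2)$.
- A coasting coordinate has velocity proportional to $1/((t-1)t\cdots(t+r-1))$, and its entry in $z_t$ is constant.

### B.1 Proof of Lemma 6

The forces $\alpha^2(1-\bar s_t)_+$ are nonnegative and nonincreasing. Since $z_{t+1}=z_t-a_{t+1}\nabla f(y_t)$, we have $\bar s_t\le z_t\le\alpha^2t(t+3)/4$. This gives part 1.

The force is therefore at least $\alpha^2/2$ up to time $\lfloor1/\alpha\rfloor$, at which point the velocity is $\Omega(\alpha)$. Comparison with coasting gives part 2.

While $\bar s_t<1$, all forces so far are at least $\alpha^2(1-\bar s_t)$, so
$$\bar s_{t+1}-\bar s_t\ge\gamma_{t+1}\dot s_{t+1}\ge\frac{\alpha^2t}{r+2}(1-\bar s_t).$$
For $t\ge1/\alpha$ this implies $\bar s_t\ge1-e^{-\Omega(\alpha^2t^2)}$. By part 2, $\bar s_{2t}-\bar s_t\ge s_{2t}-s_{t+1}=\Omega((\alpha t)^{-r})$. When $\alpha t$ is a large constant, this gain exceeds the exponential deficit by a positive constant. Part 3 follows by monotonicity. ∎

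### B.2 Proof of Lemma 7

Represent a configuration by the constant $1$, the bits of the state, and two numbers of the form $X=\sum_{i\ge1}\sigma_i4^{-i}$, one for each half of the tape. Then $\sigma_1=\mathbf 1[1-8X<0]$ and $|1-8X|\ge\frac13$. Popping a symbol gives $4X-\sigma_1$, and pushing $\sigma$ gives $(X+\sigma)/4$.

Let $\operatorname{sel}(X,Y)=Y\mathbf 1[X<0]$. Multiplication of $Y$ by a bit $\sigma$ is $\operatorname{sel}(1-2\sigma,Y)$, which provides Boolean logic and case distinctions. So a fixed straight-line program computes the next configuration, along with a bit indicating whether its state is accepting. Its operations are $X\pm Y$, $2X$, $X/2$, and $\operatorname{sel}(X,Y)$ with $|X|\ge\frac13$ and $|Y|\le1$.

We store each variable multiplied by a positive *scale*. Let $\varrho=N^{-13}/(1+N^{-26})$. Relative to the common scale at the start of a pass, every scale will be a power of $2$ times a power of $\varrho$, with exponents that depend only on the position in the program. Let $e_i$ be the standard basis vectors.

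- $\mathsf{Project}(e_i)$ clears register $i$.
- If $m_j=0$, then $\mathsf{Project}(e_i-e_j)$ leaves half of $m_i$ in both registers. This copies, moves or halves a stored value.
- If $m_j=0$, then $\mathsf{Project}(N^{-13}e_i-e_j)$ places $\varrho m_i$ in register $j$.

With these instructions, any fixed number of variables can be brought to a common scale in $O(1)$ steps.

To compute $X\pm Y$, make copies at a common scale and apply $\mathsf{Project}(e_i\mp e_j)$, which leaves $(m_i\pm m_j)/2$ in register $i$. To compute $2X$ or $X/2$, reinterpret the scale of a copy. To compute $\operatorname{sel}(X,Y)$, make copies at a common scale, multiply the copy of $Y$ by $\varrho$, and apply $\mathsf{Test}$. At that point $|m_j|\le3\varrho|m_i|\le N^{-12}|m_i|$.

Finish the pass by moving the acceptance bit to a scratch register $m_1$ and emitting it. Then return the new configuration to the original registers at a common scale, and clear all others. Each pass multiplies the scale by a fixed factor of at least $N^{-O(1)}$, which gives all three claims. ∎

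### B.3 Proof of Lemma 8

By Lemma 6, the run on $D_h$ coasts after $O(1)$ steps. From then on it is a fixed rational function of $t$. So the thresholds $\vartheta_i\ge1+3\delta_1$ are computable in polynomial time and have $O(n)$ bits, as do all other coefficients.

Apart from the row for $x'$, every row has norm $O(h)+o(1)$, and the number of rows does not depend on $h$. Hence $\|A\|=1$ for small $h$.

Let $x^\circ$ be the initial point with $\tau$ and $s_1$ changed to $1$. At $x^\circ$:

- the clock gates have $g\le-3\delta_1\epsilon$ and $|q|\le\epsilon^2$;
- the slot gates have $g_j=-\Omega(\epsilon^5)$ and $|q|=O(\epsilon^6)$;
- all remaining terms vanish by inspection.

Thus $f(x^\circ)=0$. Every solution has $\tau,s_1\ge1$, so $R=\sqrt2$. Parts 1 and 2 follow from Lemma 1(2) applied to $x^\circ$.

All forces on $\iota$ are nonnegative, which gives part 3. Until a wall is touched, the force on $w$ is nonnegative and at most $\epsilon^3$ times the force on $\iota$. Hence $0\le\bar w_t\le\epsilon^3\bar\iota_t=O(\epsilon^3)$. During this period $s_2=0$ and $s_1$ follows Lemma 6, whose first part completes the proof. ∎

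### B.4 Proof of Lemma 9

*The timer.* Between times $t_0-1$ and $t_2$, the one-dimensional run on $D_h$ has speed $\Theta(t_0^{-r-1})\gg\sqrt\epsilon$. By induction, only the drives exert forces before time $t_0$. After that, the additional force on $\tau$ is $O(\epsilon)$ by Lemma 8. Up to time $t_2$ it displaces $\tau$ by $O(\epsilon t_0^2)=o(\sqrt\epsilon)$, and the drive on $\tau$ stays inactive. This proves the first claim.

*The clock.* As long as $\|c\|=O(\epsilon^2)$, the gates on $c_2$ and $c_1$ therefore switch from off to on exactly at $t_0$ and $t_1$, respectively. The slot gates exert force $O(\epsilon^3)$ on $c$. Before $t_1$, they change $c_1$ and $\dot c_1/\omega$ by $o(\epsilon^2)$.

For a clock coordinate $q$ whose gate is on, $\dot q_{t+1}=\gamma_t\dot q_t-\omega^2\bar q_t+O(\epsilon^3)$. Put $\zeta_t=q_t-\mathrm i\dot q_t/\omega$. Since $\omega^2$ and $1-\gamma_t$ are $O(N^{-6})$,
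$$\zeta_{t+1}=e^{\mathrm i\omega}\zeta_t+O\big(N^{-6}|\zeta_t|+\epsilon^3/\omega\big).$$
Over $O(N^5)$ steps the errors total $o(\epsilon^2)$, which also maintains the bound on $\|c\|$. With $\psi=\omega(t-t_1)$, we obtain for $t_1\le t\le t_2$ that the clock has
$$\text{position }\ \epsilon^2\big((\cos\psi,\sin\psi)+o(1)\big),\qquad\text{velocity }\ \epsilon^2\omega\big((-\sin\psi,\cos\psi)+o(1)\big).$$
The same formulas hold for $c(y_t)$ and its increments.

*The windows.* Before $t_1$ we have $c_1=\epsilon^2(1+o(1))$ and $c_2\le o(\epsilon^2)$, so $g_j=-\Omega(\epsilon^5)$. Afterwards,
$$g_j(y_t)=\epsilon^5\big(\cos(\psi-\varphi_j)-\cos\Delta+o(1)\big).$$
Near each zero of the main term, $g_j(y_t)$ is monotone, with increments of size $\Theta(\epsilon^5\omega)\gg N\epsilon^6$. So at most one step per crossing has $|g_j(y_t)|<N\epsilon^6$. ∎

### B.5 Proof of Lemma 10

We need the following damping estimate.

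**Claim 15.** *Let $B$ be symmetric with spectrum in $[\kappa,\frac12]$, where $\kappa>0$ is a constant. Suppose that on an interval of times $t\ge t_0$ a vector $q$ satisfies*
$$\dot q_{t+1}=\gamma_t\dot q_t-B\bar q_t+e_t.$$
*Let $Z_t^2=\|q_t\|^2+\langle\dot q_t,(B^{-1}-\mathrm{Id})\dot q_t\rangle$. Then, for large $N$,*
$$Z_{t+1}\le(1-0.4\kappa)Z_t+\|e_t\|/\sqrt\kappa.$$
*If $\|e_t\|\le\kappa^{3/2}\|\bar q_t\|/10$, then $Z_{t+1}\le(1-\kappa/4)Z_t$.*

**Proof.** Suppose first that $\gamma_t=1$ and $e_t=0$. Along an eigenvector with eigenvalue $\beta$, the update is $q'=(1-\beta)(q+\dot q)$ and $\dot q'=(1-\beta)\dot q-\beta q$. It multiplies $q^2+(\beta^{-1}-1)\dot q^2$ by exactly $1-\beta$, so $Z_{t+1}\le(1-\kappa/2)Z_t$.

In general, the vector $e_t+(\gamma_t-1)(\mathrm{Id}-B)\dot q_t$ is added to both position and velocity. This changes $Z_{t+1}$ by at most $\kappa^{-1/2}$ times the norm of that vector. Now use $1-\gamma_t=o(1)$, $\|\dot q_t\|\le Z_t$ and $\|\bar q_t\|\le\sqrt2Z_t$. ∎

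Measure all registers in units of $\epsilon^6$. We follow the run until time $t_2$ or until $m_A(y_t)\ge2$, whichever comes first. The estimates below keep all registers $O(1)$ during this period. By Lemma 9 and induction on time, each slot gate is then off outside its windows and on inside them, apart from their first and last steps. By (3), such a step changes the affected positions and velocities by at most a constant factor in norm.

Let $\xi=e^{-\kappa_0N^3}$ for a sufficiently small constant $\kappa_0>0$. Just before the $l$-th instruction, let $\eta_l$ be the distance between the actual position and velocity of the work registers and their ideal contents at rest. We have $\eta_1=0$, and we show by induction that
$$\eta_{l+1}\le N^{O(1)}(\eta_l+\xi). \tag{9}$$
There are $O(N^2)$ instructions before $t_2$, so (9) implies $\eta_l\le N^{O(N^2)}\xi\le\xi^{2/3}$. Even after multiplication by $N^{O(1)}$, this is negligible compared with the lower bounds $N^{-O(N^2)}$ of Lemma 7.

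**Projections.** Apply Claim 15 to the component of $m$ along $u$, with $B=h^2\|u\|^2$. This component stays $O(1)$, and at the end of the window its position and velocity are at most $\xi$. The orthogonal component coasts. Coasting for $O(N^3)$ steps multiplies errors by $O(N^3)$, which gives (9).

**Tests.** We first check that $m_S$ and $m_G$ are negligible when they are needed. Before the first test, both are exactly zero. The branch gate exerts a force of norm at most $2h_1^2\|\bar q_t\|$ on $q=(m_S,m_G)$. In the third window of a test, Claim 15 therefore applies to $(m_i,m_S,m_G)$ with $B=h^2\,\mathrm{Id}$. It reduces their positions and velocities to $O(e^{-h^2\Delta N^3/3})$.

From then until the next test, $q$ feels only the branch gate, so $\|q_t\|+\|\dot q_t\|/h_1$ grows by a factor of at most $1+5h_1$ per step. By (3), the same bound holds for $m_G$ alone until the second window of the next test. Either period lasts at most $7N^3$ steps, and $35h_1<h^2\Delta/5$. So $m_S$ enters the first window, and $m_G$ the second, with position and velocity at most $\xi$.

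Let $X$ be the ideal value of $m_i$. Consider the period from the start of the first window to the start of the third. We claim that throughout it
$$|m_S(y_t)|=O(|X|),\qquad |m_G(y_t)|=O(N^{-12}|X|). \tag{10}$$
While (10) holds, the branch gate exerts force $O(N^{-12}|X|)$ on $m_S$. In the first window, $m_i+m_S$ feels only this force, and Claim 15 reduces $m_i-m_S$ and its velocity to $O(N^{-12}|X|)$. Over $O(N^3)$ steps the force causes a displacement of $O(N^{-6}|X|)$. Hence $m_i$ and $m_S$ stay $O(|X|)$, and
$$m_S(y_t)=(\tfrac12+o(1))X$$
from the end of the first window to the start of the third. By (10), during this time the branch gate is on if $X>0$ and off if $X<0$. The second window thus acts as follows.

- If $X<0$, it projects $(m_j,m_G)$ onto the diagonal, which halves $m_j$.
- If $X>0$, the pair $(m_j,m_G)$ feels the fixed positive definite matrix
$$B=\begin{pmatrix}h^2&-h^2\\-h^2&h^2+h_1^2\end{pmatrix}.$$
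Claim 15 reduces both positions and velocities to at most $\xi$.

In both cases the pair stays within a constant factor of its initial size, up to negligible errors. That size is $O(N^{-12}|X|)$ by Lemma 7, which closes the induction for (10). The third window clears $m_i$, $m_S$ and $m_G$, and (9) follows.

**Emission and amplification.** The first window of $\mathsf{Emit}$ acts only on $m_1$ and $m_A$, and the second clears $m_1$. So (9) holds here too, and it remains to track $m_A$.

Let $P=2\pi/\omega$. At the start of the $k$-th emission, let $X_k$ be the position of $m_A$, let $Y_k$ be $P$ times its velocity, and let $o_k$ be the ideal emitted value. Put
$$M_k=|X_k|+|Y_k|+|o_k|+\sqrt\xi .$$
The first window has length $D=(\Delta/\pi+o(1))P$, and its stiffness satisfies
$$(\nu\omega)^2DP=\lambda+o(1),\qquad(\nu\omega)^2D^2=O(\Delta).$$
So $m_A$ and $m_1$ each move by $O(\Delta)M_k$ during this window, and both stay $O(M_k)$ until the emission is complete.

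The only other force on $m_A$ comes from the latch. As $\bar w_t,\bar\iota_t\ge0$, its magnitude is at most $\epsilon^6|m_A(y_t)|$, and $\epsilon^6P^2=o(1)$. The product of the $\gamma_t$ over a pass is $1-o(1)$. Thus $m_A=O(M_k)$ throughout the pass, and
$$Y_{k+1}=Y_k-\lambda(X_k-o_k)+O(\Delta)M_k,\qquad X_{k+1}=X_k+Y_{k+1}+O(\Delta)M_k. \tag{11}$$
The constants in (11) are absolute. We choose $\Delta$ so that both error terms are at most $M_k/100$.

As long as all earlier emitted values are zero, (11) gives $|X_k|+|Y_k|\le30^k\sqrt\xi$. This is $e^{-\Omega(N^3)}$ for $k\le N^2$, which proves the lemma when $I\notin\mathcal L$.

Now let $I\in\mathcal L$. The single nonzero $o_k$ dominates all other terms in (11). At the next emission, therefore,
$$|X_k|\ge N^{-O(N)},\qquad|Y_k|\le2|X_k|. \tag{12}$$
If (12) holds and $o_k=0$, then $M_k\le4|X_k|$. Since $\lambda\in[10,11]$, (11) yields
$$-13\le X_{k+1}/X_k\le-6,\qquad|Y_{k+1}|\le|X_{k+1}|+1.04|X_k|\le2|X_{k+1}|.$$
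So (12) persists, while $X_k$ alternates in sign and grows geometrically. Within $O(N\log N)$ passes it reaches a value of at least $3$, and it is $O(1)$ up to that point. At that time $m_A(y_t)\ge2$. There are $\Theta(N^2)$ passes before $t_2$, so this happens before $t_2$. ∎

### B.6 Proof of Lemma 11

At time $t_2$, Lemma 9 gives $\epsilon(\bar\tau_{t_2}-\vartheta_2)\ge\epsilon^{3/2}$. So either $\bar\iota_{t_2}$ or the argument of the stop term is at least $\epsilon^{3/2}/2$. In both cases $\iota_{t_2+1}\ge h^2\epsilon^{3/2}/2\ge\epsilon^2$. By Lemma 8, the argument of the latch is at most $O(\epsilon^3)-\epsilon^2<0$ from then on.

If $I\notin\mathcal L$, Lemma 10 shows that this argument is negative up to time $t_2$ as well.

If $I\in\mathcal L$, take the time $t<t_2$ given by Lemma 10. The stop term has not yet acted, so $w=\epsilon^3\iota$. The argument of the latch is at least $\epsilon^9-2\bar\iota_t$. Either $\bar\iota_t\ge\epsilon^9/4$ or this argument is at least $\epsilon^9/2$. In both cases $\iota_{t+1}\ge h^2\epsilon^9/4$, and hence
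$$w_{t_2}\ge w_{t+1}\ge h^2\epsilon^{12}/4\ge2\epsilon^{13}.\qquad∎$$

### B.7 Proof of Lemma 12

Let $\alpha=\epsilon^{14}$. After $t_2$, the coordinates $(s_1,s_2,w)$ feel only their drive and the walls, whose normals are $u_\pm=(1,-2,\pm1)$.

Let $t^*$ be the first time a wall is touched. By Lemmas 6 and 8,
$$t^*=\Theta(1/\alpha),\qquad s_1(x_{t^*})=1+2\delta_1+o(1),$$
and $s_1$ has speed $V=\Theta(\alpha)$. The coordinate $w$ has coasted since $t_2+1$, so its speed is $O((t_2\alpha)^3)=o(V)$.

By Lemma 11, the touched wall is the one with sign $+$ exactly when $I\in\mathcal L$. The argument of the other wall is smaller by at least $2\epsilon^{13}\gg\alpha$. All speeds are $O(\alpha)$, so the other wall and the drive stay inactive for any constant number of further steps.

Let $q$ be the argument of the touched wall, and count steps from $t^*$. Then $q_0\le0<q_0+\dot q_0$ and $\dot q_0=(1+o(1))V$. Define $\phi\in(0,\pi/2)$ by $\sin^2\phi=6h^2$, so that
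$$\dot q_{j+1}=\gamma_{t^*+j}\,\dot q_j-\sin^2\!\phi\;(\bar q_j)_+ .$$
This recursion is Lipschitz. Replacing $\gamma$ by $1$ for $\lceil4/\phi\rceil$ steps therefore changes the outcome by $o(V)$. With $\gamma=1$, the solution is
$$q_j=\cos^j\!\phi\,\big(q_0\cos j\phi+\dot q_0\cot\phi\,\sin j\phi\big)=\rho\cos^j\!\phi\,\sin(j\phi-\phi_0),$$
where $\phi_0\in[0,\phi)$ and $\rho=(1+O(\phi^2))\dot q_0/\phi$. This formula is valid up to the last $j$ with $j\phi-\phi_0<\pi$. At that step $\bar q_j\le0$, and the contact ends with
$$\dot q_j=\rho\cos^{j-1}\!\phi\,\sin\phi\,\cos(j\phi-\phi_0)=-(1+O(\phi))\dot q_0 .$$

All forces during the contact are parallel to $u_\pm$, and $\|u_\pm\|^2=6$. At time $t_3=t^*+\lceil4/\phi\rceil$ the velocity is therefore
$$V(1,0,0)-\tfrac{2+O(h)}6Vu_\pm+o(V)=V\big((\tfrac23,\tfrac23,\mp\tfrac13)+O(h)\big).$$
Its inner products with $u_\pm$ and $u_\mp$ are $V(-1+O(h))$ and $V(-\frac13+O(h))$, and its first coordinate is positive. For small $h$, motion along this ray activates neither a wall nor the drive, so it continues forever. Finally, $w_{t_3}=O(\epsilon^3)+O(\alpha)=o(1)$. ∎

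### B.8 Proof of Corollary 5

Omit the coordinate $x'$, and take $h$ small enough that $\|A\|^2\le\frac12$. Translate so that $x_0=0$. Scaling $b$ by a positive constant scales the whole run. By Lemma 8, we may therefore assume that every $u_i=\langle A_i,x\rangle-b_i$ lies in $(-2,2)$ along the run and at the nearest minimizer.

The function $H(u-1)+H(u+3)-3$ is nonnegative, vanishes exactly on $[-2,0]$, and equals $\frac12u_+^2$ on $[-2,2]$. Replace each hinge by these two Huber terms. The resulting objective is $1$-smooth and has the same run and the same nearest minimizer. ∎

## C Proofs for Section 4

We complete the proof of Theorem 13 by bounding the bit complexity. By Lemma 3, we may replace $T$ by a value of at most $2^{\mathrm{poly}(L)}\delta^{-O(1)}$, at a cost of $O(\delta R)$ in accuracy. There are then $\mathrm{poly}(L,1/\delta)$ proximal steps. If $R=0$, the run is constant. Otherwise $2^{-\mathrm{poly}(L)}\le R\le2^{\mathrm{poly}(L)}$.

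Each of the first $K$ steps is an $O(1)$-Lipschitz map of $(x_t,x_{t-1})$. So $O(K)+\mathrm{poly}(L)$ bits of precision suffice to compute $x_K$ to within $\delta R$.

Replacing the sum $\lambda_k$ by the corresponding integral, and rounding, gives a rational $\lambda_k'$ with relative error $O(1/n_k)$. The optimality conditions show that
$$u_{k+1}=\operatorname{prox}_{\lambda_k'}\Big(u_k+\big(1-\tfrac{\lambda_k'}{\lambda_k}\big)(u_{k+1}-u_k)\Big).$$
Proximal maps are nonexpansive and $\|u_{k+1}-u_k\|\le R$. These replacements therefore change the output by $O(R\sum_k1/n_k)=O(\delta R)$.

Finally, a proximal step for (2) is the convex quadratic program
$$\min\Big\{\tfrac12\|e\|^2+\tfrac1{2\lambda}\|x-u\|^2\ :\ e\ge Ax-b\Big\},$$
which can be solved exactly in polynomial time (Kozlov et al., 1979). We round each solution to $\mathrm{poly}(L,1/\delta)$ bits. By nonexpansiveness the rounding errors only add, and they total at most $\delta R$. Rescaling $\delta$ by a constant finishes the proof. ∎
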